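# Power-law lifetime of noise-stabilized coexistence in the oscillatory tragedy of the commons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuations in resource availability can stabilize the coexistence of cooperators and defectors in games with environmental feedback. A finite population without mutation still loses one strategy eventually, and stability analysis does not say when. We determine this lifetime for a birth-death process in which Gaussian fluctuations persist for a fixed time of $\tau$ generations, assuming that the four corner states are saddles arranged in the usual cycle. At any selection intensity, coexistence among $N$ individuals lasts $N^{\gamma+o(1)}$ generations. The exponent is determined exactly by two scalar equations built from the boundary dynamics. It is independent of the feedback speed. It is positive precisely when an explicit index of the boundary cycle is below one, whatever the stability of the interior equilibrium. If the noiseless cycle attracts and the noise amplitude is below an explicit bound, then $\gamma<1/\tau$, and the constant 1 is optimal. In that case, fluctuations lasting a generation or more preserve coexistence in large populations for less time than neutral drift does. In the weak-selection limit we obtain $\gamma$ in closed form under an explicit condition on the parameters.

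## I. Introduction

When individual strategies alter a shared resource and the resource alters the payoffs, the tragedy of the commons [1] can become recurrent. Cooperation and resource abundance then pass through ever larger oscillations that approach a boundary heteroclinic cycle [2]. Using the noise-corrected replicator equation of Ref. [3], Chen, Guan and Wu [4] showed that zero-mean fluctuations in resource availability can suppress these oscillations. The mechanism is a form of the storage effect [5]. Extrinsic noise [6] and demographic quasi-cycles [7] have also been studied in games with feedback. In the simulations of Ref. [4], availability is redrawn after every birth, and a lost strategy is immediately reintroduced.

Ambient conditions, however, have a duration that does not shrink as the population grows. Such noise often makes extinction times polynomial in population size [8]. For two competitors with a storage effect and no resource feedback, power laws were derived through continuum approximations in Refs. [9,10]. Prodhomme and Strickler [11] proved an exact power law for multitype epidemics, where the exponent comes from the linearization at a single extinction state. Stochastic persistence theory covers heteroclinic cycles [12,13], but it decides whether the boundary repels without identifying the exponent. We know of no exact lifetime exponent for a boundary cycle in a random environment.

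Here we ask how long noise-stabilized coexistence lasts when fluctuations have a finite duration and lost strategies do not return. We find the exponent for the individual-based process itself, without a diffusion approximation. No single corner determines it in general, because the effect of unfavorable conditions is stored in the resource and passed around the cycle. We then bound the exponent and evaluate it for the three games of Ref. [4].

## II. Methods

### A. Replicator dynamics

Let $x$ be the cooperator fraction and $n$ the resource abundance. The payoff matrix is $\tilde n\Pi_1+(1-\tilde n)\Pi_0$, where $\tilde n=n+k\xi$ is the availability and $\xi$ is standard normal. In game $\Pi_i$, let $\alpha_i$ and $\beta_i$ be the advantage of cooperating against a cooperator and against a defector, respectively. Define
$$A(x)=\alpha_0x+\beta_0(1-x),\qquad z(x)=z_1x+z_0(1-x),$$
with $z_0=\beta_0-\beta_1$ and $z_1=\alpha_0-\alpha_1$. The payoff advantage of cooperators is then $A-\tilde nz$.

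Let $s$ be the selection intensity, $\varepsilon$ the feedback speed and $\theta$ the restoration rate. Put $\kappa=sk^2$ and $H(x)=(1+\theta)x-1$. The equations of Ref. [4] are
$$\dot x=sx(1-x)F(x,n),\qquad \dot n=\varepsilon n(1-n)H(x),\qquad F=A-nz+\kappa(\tfrac12-x)z^2. \tag{1}$$
Write $F_{ij}=F(i,j)$. Throughout, $s,k,\varepsilon,\theta>0$ and
$$F_{00}>0,\qquad F_{10}>0,\qquad F_{11}<0,\qquad F_{01}<0. \tag{2}$$
These are the corner conditions for a boundary cycle given in Appendix C of Ref. [4]. They imply $z_0,z_1>0$.

### B. Individual-based model

Each of $N$ individuals has fitness $e^{s\pi}$, where $\pi$ is its mean payoff against the others. One step lasts $1/N$ generations. A parent is chosen in proportion to fitness, its offspring replaces one of the other individuals uniformly at random, and $n$ changes by $\varepsilon n(1-n)H(x)/N$.

We make two changes to the model of Ref. [4]. There is no mutation and no cutoff on $n$. Also, $\xi$ is held fixed during a *spell* of $\lceil\tau N\rceil$ steps and then redrawn independently, with $\tau>0$ fixed. The lifetime $T_N$ is the time, in generations, until one strategy is lost.

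The number $j=Nx$ of cooperators rises and falls by one with probabilities
$$P_+=\frac{xw_N}{1-x+xw_N}\,\frac{N-j}{N-1},\qquad P_-=\frac{1-x}{1-x+xw_N}\,\frac{j}{N-1}. \tag{3}$$
For fixed $\xi$, the fitness ratio is $w_N=w+O(1/N)$, where
$$w(x,n,\xi)=\exp\{s[A(x)-(n+k\xi)z(x)]\}.$$
The large-population limit is the random *flow*
$$\dot x=x(1-x)\psi,\qquad \dot n=\varepsilon n(1-n)H(x),\qquad \psi=\frac{w-1}{1-x+xw}. \tag{4}$$

### C. Boundary rates

Write $w_{ij}=w(i,j,\xi)$. For $p\ge0$ define
$$\begin{aligned}
G_C(p)&=-\frac1\tau\ln\mathbb E\,e^{-p\tau(w_{00}-1)}, & B_C(p)&=\frac1\tau\ln\mathbb E\,e^{-p\tau(w_{01}-1)},\\
G_D(p)&=-\frac1{\theta\tau}\ln\mathbb E\,e^{-p\tau(1/w_{11}-1)}, & B_D(p)&=\frac1{\theta\tau}\ln\mathbb E\,e^{-p\tau(1/w_{10}-1)}.
\end{aligned}\tag{5}$$
The functions $G_X$ and $B_X$ describe a rare strategy $X\in\{C,D\}$ in the resource state that is good or bad for it. All four vanish at zero and, by (2), have positive slope there. Each $B_X$ is strictly convex and increasing. Each $G_X$ is strictly concave and has one positive zero $\hat p_X$. We put $\bar G_X(p)=\max_{[0,p]}G_X$.

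The slopes at zero give the index of the cycle,
$$\Gamma=\frac{B_C'(0)B_D'(0)}{G_C'(0)G_D'(0)}=\frac{(1-e^{sF_{01}})(1-e^{-sF_{10}})}{(e^{sF_{00}}-1)(e^{-sF_{11}}-1)}. \tag{6}$$
It decreases with $k$. As $s\to0$ at fixed $\kappa$, it tends to the index used in Ref. [4].

Two further constants measure how unlikely it is that a recovery stalls. Start the flow at $(x,n)=(\frac12,0)$. Let $x_m$ be its position after $m$ spells, and let $Y_m=\int_0^{m\tau}H(x)\,dt$. Define $\rho_C$ as the largest number such that
$$\mathbb P(x_m<\tfrac12,\ Y_m<-L)\le e^{-\rho_CL}\qquad\text{for all } m\ge1,\ L>0. \tag{7}$$
Define $\rho_D$ in the same way, starting from $(\frac12,1)$ and using the event $\{x_m>\frac12,\ Y_m>L\}$. Both constants are positive and finite (Lemma 3). None of the quantities in this subsection depends on $\varepsilon$.

## III. Results and discussion

### A. Lifetime exponent

We state the results here and prove them in the appendices. The central equations, for $p_C,p_D\ge0$, are
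$$B_D(p_D)=\min\{\bar G_C(p_C),\rho_C\},\qquad B_C(p_C)=\min\{\bar G_D(p_D),\rho_D\}. \tag{8}$$
For $\Gamma\ge1$, the only solution is $(0,0)$. For $\Gamma<1$, there is exactly one other solution, and both its entries are positive (Lemma 4). From now on $(p_C,p_D)$ denotes the largest solution, and
$$\gamma=\min\{p_C,p_D,\hat p_C,\hat p_D\},\qquad Q_C=B_D(p_D),\qquad Q_D=B_C(p_C). \tag{9}$$

**Theorem 1.** *Assume (2). Let $N\to\infty$ with all other parameters fixed and with initial states converging to a point of $(0,1)^2$. Then*
$$\frac{\ln T_N}{\ln N}\to\gamma\ \text{ in probability},\qquad \frac{\ln\mathbb E\,T_N}{\ln N}\to\gamma.$$
*In particular, $\gamma$ is finite and independent of $\varepsilon$, and $\gamma>0$ if and only if $\Gamma<1$.*

*For $\lambda>0$, the same limits hold for the first time at which a strategy is lost or $n\le N^{-\lambda}$, with $\gamma$ replaced by $\min\{\gamma,\lambda Q_C/\varepsilon\}$.*

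For $k$ slightly above a value at which $\Gamma=1$, Eq. (8) reduces to $B_D(p_D)=G_C(p_C)$ and $B_C(p_C)=G_D(p_D)$ (Appendix A). Only the four Gaussian integrals (5) are then needed.

The next result limits what noise can achieve when the noiseless cycle is attracting or marginal. Let $\Gamma_0$ be the value of (6) at $k=0$.

**Theorem 2.** *Assume (2) and*
$$\Gamma_0\ge1,\qquad \kappa z_0^2\le\beta_0,\qquad \kappa z_1^2\le-\alpha_1. \tag{10}$$
*Then $\gamma<1/\tau$. For each $\tau$, the supremum of $\gamma$ over such parameters is $1/\tau$.*

Neutral drift preserves both strategies for a time of order $N$ generations [10]. Under (10), spells with $\tau\ge1$ therefore give an asymptotically shorter lifetime than the absence of selection does.

Finally, let $s\to0$ at fixed $\kappa$. This is the limit in which Eq. (1) gives the mean drift of (4) to leading order. Let $\Phi(x)=F(x,0)/z(x)$ be the strategy nullcline of (1). By (2), its endpoint values $\Phi_0$ and $\Phi_1$ lie in $(0,1)$. Let $\bar\Phi$ be the chord joining them, and put $x^*=1/(1+\theta)$ and $\hat n=\bar\Phi(x^*)$. Direct calculation gives
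$$\phi:=\Phi_0-\Phi_1=\frac{z_0+z_1}{2}(\kappa-\kappa_h),\qquad \kappa_h=\frac{2(\alpha_1\beta_0-\alpha_0\beta_1)}{z_0z_1(z_0+z_1)}. \tag{11}$$

**Theorem 3.** *Assume (2), and let $s\to0$ with the payoffs, $\kappa$, $\theta$ and $\tau$ fixed. If $\kappa<\kappa_h$, then $\gamma=0$ for small $s$. If $\kappa>\kappa_h$, suppose that $\Phi_0<2\hat n<1+\Phi_1$ and that, for some constants $g_0,g_1>0$,*
$$\begin{aligned}
g_0(\bar\Phi-\Phi)&\le(\hat n-g_0)(g_0+\hat n-\bar\Phi),\\
g_1(\Phi-\bar\Phi)&\le(1-\hat n-g_1)(g_1-\hat n+\bar\Phi)
\end{aligned}\qquad\text{on }[0,1]. \tag{12}$$
*Then*
$$\gamma\to\frac1\tau\Big(1-\frac{\kappa_h}{\kappa}\Big)\frac{z_0+z_1}{1+\theta}\min\Big\{\frac1{z_0},\frac{\theta}{z_1}\Big\},\qquad \frac{Q_C}{s}\to\frac{2\phi x^*\hat n}{\kappa\tau}. \tag{13}$$

For $\theta=1$, the condition on $\hat n$ is automatic. Taking $g_0=g_1=\phi/2$ then turns (12) into
$$-2\Phi_1x\le\Phi(x)-\bar\Phi(x)\le2(1-\Phi_0)(1-x). \tag{14}$$

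### B. Donation game

For the donation game of Ref. [4], $A=r$ and $z=2r$. Hence $\kappa_h=0$, and (2) reads $\kappa r<1/2$. The nullcline is straight, so (12) holds with $g_0=\hat n$ and $g_1=1-\hat n$. For $\theta=1$, and for every $\theta$ if $\kappa r\le1/6$, Theorem 3 gives
$$\gamma\to\frac{2\min\{1,\theta\}}{(1+\theta)\tau}.$$
Stronger noise increases the damping in Eq. (1), but it does not change this exponent. Independence of the amplitude was found earlier for neutral competitors without feedback [9,10].

As a consistency check, not used in the proofs, take $\theta=1$ and $u=\ln[x/(1-x)]$. The formal diffusion approximation is $du=sF\,dt+z\sqrt{s\kappa\tau}\,dW$. It has a stationary law in which $x$ and $n$ are independent symmetric beta variables with parameters $1/\tau$ and $sr/(\varepsilon\tau)$. These agree with the values of $\gamma$ and $Q_C/\varepsilon$ given by (13).

### C. Prisoner's dilemma

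For the prisoner's dilemma with $(R,S,T,P)=(3,0,5,1)$ and its row-swapped form, $A=1+x$ and $z=2(1+x)$. Again $\kappa_h=0$, and (2) reads $\kappa<1/4$. Here $\Phi_0=\frac12+\kappa$ and $\Phi-\bar\Phi=2\kappa x(1-x)$, so (14) holds throughout this range. Thus $\gamma\to3/(4\tau)$ at $\theta=1$.

For sufficiently small $\kappa$, Theorem 3 applies to every $\theta$ with $g_0=g_1=1/4$. It gives
$$\gamma\to\frac{3\min\{2,\theta\}}{2(1+\theta)\tau}.$$
This exponent is largest at $\theta=2$, so faster restoration beyond that point shortens coexistence.

At fixed $s>0$, these first two games already have $\Gamma_0<1$. Theorem 2 does not apply to them, and Eq. (13) should not be read as a small-$k$ approximation at fixed $s$.

### D. Heteroclinic cycle case

The third game of Ref. [4] has $(\alpha_0,\beta_0,\alpha_1,\beta_1)=(2,1,-2,-2)$. Then $A=1+x$, $z=3+x$ and $\kappa_h=1/21$, and (2) reads $\kappa<1/4$. We have
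$$\Phi-\bar\Phi=x(1-x)\Big[\kappa+\frac1{6(3+x)}\Big]\le\frac7{24}(1-x),\qquad 1-\Phi_0>\frac7{24},$$
so (14) holds. For $\theta=1$ and $1/21<\kappa<1/4$,
$$\gamma\to\frac7{8\tau}\Big(1-\frac1{21\kappa}\Big).$$

The onset of a positive exponent differs from the Hopf bifurcation of Eq. (1). For $\theta=1$ and $16/343<\kappa<1/21$, the interior equilibrium is stable, yet $\gamma=0$ for small $s$. For $\theta=2$ and $1/21<\kappa<27/475$, it is unstable, yet $\gamma>0$ for small $s$.

At $s=0.1$, the value simulated in Ref. [4], Eq. (6) gives $\Gamma_0\approx1.41$ and $\Gamma=1$ at $k\approx0.485$. The weak-selection threshold would be $k\approx0.690$. The difference arises because $F$ omits the term $s(\frac12-x)(A-nz)^2$, which is comparable to the noise correction when $k$ is of order one. For $0.49\le k\le1.05$ and all $\theta,\varepsilon,\tau$, Theorems 1 and 2 give $0<\gamma<1/\tau$.

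### E. Mechanism and discussion

Equation (8) describes how a rare event is passed around the cycle. Say that an event of probability about $e^{-c}$ has cost $c$, and put $y=\varepsilon^{-1}\ln[n/(1-n)]$.

A resource surplus $y=L$ costs $Q_DL$. It takes at least about $L$ generations to consume, and cooperators tend to decline during that time. Optimizing over the accompanying fluctuations gives a cost $p_C=B_C^{-1}(Q_D)$ per unit of $-\ln x$. While cooperators recover, the resource falls, at a cost $\bar G_C(p_C)$ per unit of $-y$. A stalled recovery produces the same deficit at a cost $\rho_C$ per unit. The smaller of these is $Q_C$, and the argument repeats for defectors.

A strategy can also be lost through one long run of bad spells in its favorable resource state, which gives the exponents $\hat p_X$. That route can be far less likely. In the donation game at $\theta=1$, we have $\tau\hat p_X\to1+1/(2\kappa r)$, whereas $\tau\gamma\to1$.

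Our results concern exponents only. We give no convergence rate in $N$, and we claim no uniformity in $\varepsilon$ or $\tau$. In particular, the case $\tau=1/N$ of Ref. [4] is not covered. We also do not treat noise strong enough to violate (2), and we have no general closed form for $\rho_X$.

## IV. Conclusion

Under the corner conditions (2), coexistence in the presence of fluctuations of fixed duration lasts $N^{\gamma+o(1)}$ generations, with $\gamma$ given by Eqs. (8) and (9). The index of the boundary cycle decides whether $\gamma$ is positive. When moderate noise rescues a population from an attracting cycle, as in Theorem 2, the duration of the fluctuations imposes the sharp ceiling $\gamma<1/\tau$. Assessing how well environmental variability protects a commons therefore requires its duration as well as its amplitude.

## Appendix A: Finite populations and boundary dynamics

Constants $c,C>0$ may change from line to line but do not depend on $N$ or on the state. We take $N$ large. The substitution $(x,n,\xi)\to(1-x,1-n,-\xi)$ gives a model of the same form with $(\theta,\varepsilon)\to(1/\theta,\varepsilon\theta)$. It exchanges the strategies and multiplies all of $G,B,\rho$ by $\theta$. Every statement below therefore has a mirror version.

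### 1. Approximation by the flow

Put $\mathbf l=(l_1,l_2,l_3,l_4)=(\ln x,\ln(1-x),\ln n,\ln(1-n))$. Along the flow,
$$\dot{\mathbf l}=\big((1-x)\psi,\ -x\psi,\ \varepsilon(1-n)H,\ -\varepsilon nH\big). \tag{A1}$$
The right side is smooth on the closed square, so it defines the increment $\Delta\mathbf l$ on the boundary too. Each component is bounded below by a constant and bounded in modulus by $Ce^{C|\xi|}$. Hence, over a fixed number of spells, $\mathbb E\,\Delta\mathbf l$ and $\mathbb E\,e^{-\mathbf a\cdot\Delta\mathbf l}$ with $\mathbf a\ge0$ are continuous in the initial state $Z$.

For the finite chain we use $l_1=\ln[(j+1)/N]$ and $l_2=\ln[(N-j+1)/N]$. We write
$$u=l_1-l_2,\qquad y=(l_3-l_4)/\varepsilon,\qquad \nu=\min\{j,N-j\}.$$
Then $|u|\le\ln(N+1)$, and $u\le-\ln N$ implies $j=0$.

**Lemma 1.** *Fix a number $m$ of spells.*

*(a) Suppose that the initial states converge to $Z\in[0,1]^2$ and that their $\nu$ tends to infinity. With the same noise values, $\Delta\mathbf l$ converges in probability to that of the flow from $Z$, uniformly over the $m$ spells.*

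*(b) Every positive moment of $e^{-\Delta l_i}$ after $m$ spells is bounded uniformly in $N$ and in the initial state.*

*Proof.* (a) Condition on the noise values. By (3), the mean increment of $\mathbf l$ in one step is $1/N$ times (A1), with error $O(1/(N\nu))$. Its variance is $O(1/(N\nu))$. Stop when $|\Delta\mathbf l|$ exceeds a constant larger than its bound for the flow. Until then, $\nu$ stays above a fixed fraction of its initial value, so the martingale part tends to zero by Doob's inequality. The current state is $(x_0e^{\Delta l_1}+O(1/N),\,n_0e^{\Delta l_3})$, and (A1) is Lipschitz in the state. Gronwall's inequality gives convergence, and the probability of stopping tends to zero.

(b) For every noise value, $P_-\le j/(N-1)$. For an integer $h\ge1$, the decreasing function $f(j)=[(j+1)\cdots(j+h)]^{-1}$ therefore satisfies $\mathbb Ef(j')\le[1+h/(N-1)]f(j)$, where $j'$ is the next count. Iteration proves the claim for $l_1$, and symmetry gives $l_2$. The increments of $l_3$ and $l_4$ are bounded. ∎

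We use this lemma through the following **transfer principle**. Let $\mathcal K\subset[0,1]^2$ be closed. Consider an event defined by finitely many strict inequalities for continuous functionals of the initial state and of the path $\Delta\mathbf l$ over $m$ spells. Suppose that its probability for the flow exceeds $\pi_0$ from every point of $\mathcal K$. Then, for some $K$, the same holds for the chain from every state that is within $1/K$ of $\mathcal K$ and has $\nu\ge K$. Otherwise a convergent sequence of counterexamples would contradict (a). Strict upper bounds on $\mathbb E\,e^{-\mathbf a\cdot\Delta\mathbf l}$ with $\mathbf a\ge0$ transfer in the same way, because (b) gives uniform integrability.

Since $z>0$, there is a bounded interval of values of $\xi$ on which $-C\le\psi\le-1/2$ throughout the square. We call such a spell a downward *push*. Upward pushes are defined symmetrically. Both have positive probability.

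### 2. Dynamics on the edges

In this subsection all statements refer to the flow.

**Lemma 2.** *Let $S_m=-\mathbf a\cdot\Delta\mathbf l$ after $m$ spells, with $\mathbf a\in\mathbb R^4$. Suppose that $\mathbb ES_1<0$ at both ends of an edge. Then $\sup_Z\mathbb E_ZS_m\le-cm$ on that edge for all large $m$. If also $\mathbf a\ge0$, then $\sup_Z\mathbb E_Ze^{\sigma S_m}<1$ for some $m$ and all small $\sigma>0$.*

*Proof.* We first show that every invariant probability measure on the edge is supported on its ends. On $x=0$ and $x=1$ this holds because $n$ is strictly monotone.

On $n=0$, condition (2) and continuity give $\mathbb E\,\Delta u\ge c$ per spell when $u\ge R$, for some $R$. The variance is bounded. By the Hájek–Rényi inequality for martingales, the martingale part ever falls below $-d-cm/2$ with probability at most $C\sum_m(d+cm/2)^{-2}$. This is less than one for large $d$. Thus $u\to\infty$ with positive probability from $u\ge R+d$, and, by upward pushes, from every point of the open edge. This excludes an invariant probability measure there. The edge $n=1$ is symmetric.

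Limit points of the mean occupation measures, for arbitrary initial points, are invariant by the Feller property. Continuity of $\mathbb E_ZS_1$ now gives the first claim. If $\mathbf a\ge0$, then $S_m$ is bounded above and has a bounded second moment. Hence $\mathbb E_Ze^{\sigma S_m}\le1-\sigma cm+C_m\sigma^2$ for $\sigma\le1$. ∎

**Lemma 3.** *On the edge $n=0$, the following hold for $q>0$.*

*(a) If $\sup_m\mathbb E_{1/2}\,e^{-qY_m}<\infty$, then $\rho_C\ge q$.*

*(b) $0<\rho_C<\infty$.*

*(c) If $q<\rho_C$ and $J\subset(0,1)$ is compact, then $\mathbb E_x[e^{-qY_m};\,x_m\in J]$ is bounded over all $m$ and $x\in J$.*

*Proof.* For given noise values, $x_m$ and $Y_m$ are increasing in the initial point.

(a) If the event in (7) has probability $\pi_0$, it has probability at least $\pi_0$ from every $x\le1/2$. Repeating it $i$ times gives $\pi_0^i\le\mathbb P(Y_{im}<-iL)\le Ce^{-iqL}$. Let $i\to\infty$.

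(b) Repeated pushes give the event in (7) positive probability for some $m$ and $L$, so $\rho_C<\infty$. Next take $S_m=-a\,\Delta l_1-Y_m$ with $a>1/G_C'(0)$, noting that $Y_m=\Delta l_3/\varepsilon$ on this edge. The means of $S_1$ at the two ends are $\tau[1-aG_C'(0)]$ and $-\theta\tau$, both negative. Lemma 2 and the Markov property show that $\mathbb E\,e^{\sigma S_m}$ is bounded in $m$ for some $\sigma>0$. From $x=1/2$ we have $\Delta l_1\le\ln2$, so (a) gives $\rho_C\ge\sigma$.

(c) A fixed number $m_0$ of pushes carries $1/2$ below $J$ and carries $\max J$ below $1/2$. Insert such pushes before and after the $m$ spells. By monotonicity and (7),
$$c\,\mathbb P_x(x_m\in J,\ Y_m<-L)\le e^{-\rho_C(L-2m_0\theta\tau)}.$$
Integrating this tail bound proves the claim. ∎

### 3. Solutions of the exponent equations

Write $\wedge$ for the minimum, and define
$$\Psi=B_C^{-1}\circ(\bar G_D\wedge\rho_D)\circ B_D^{-1}\circ(\bar G_C\wedge\rho_C).$$

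**Lemma 4.** *Equation (8) has a nonzero solution if and only if $\Gamma<1$. That solution is unique and has positive entries. In all cases, $\Psi(p)\ge p$ if and only if $p\le p_C$.*

*Proof.* Solutions correspond to fixed points of $\Psi$. Each of its four factors $f$ is concave, nondecreasing and zero only at zero, so $f(p)/p$ is nonincreasing. For the innermost factor this ratio is strictly decreasing. Hence $\Psi(p)/p$ decreases strictly from $1/\Gamma$ to $0$. ∎

Suppose that $\Gamma=1$ at some value of $k$ satisfying (2). The strict inequality from Lemma 2 used in Lemma 3(b) persists for nearby $k$, so both $\rho_X$ stay bounded below. At the threshold, the map $\Psi$ with the $\rho_X$ deleted lies strictly below the identity on $(0,\infty)$, and this map is continuous in $k$. Therefore $p_C,p_D\to0$ at the threshold. This proves the reduction stated after Theorem 1.

## Appendix B: Lower bound on the lifetime

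We use average Lyapunov functions [12–14], with powers taken up to their critical values. If $\Gamma\ge1$, it suffices to note that, by Lemma 1, neither stopping event occurs in the first spell with probability tending to one. Assume therefore that $\Gamma<1$.

### 1. Contraction on the boundary

Choose $a_X\in(0,p_X]$ with $G_X(a_X)=\bar G_X(p_X)$. Let $S_m$ be the increment over $m$ spells of
$$\mathcal W=-a_Cl_1-a_Dl_2-(Q_Cl_3+Q_Dl_4)/\varepsilon.$$
At the corners $(0,0),(0,1),(1,1),(1,0)$, the quantity $\tau^{-1}\ln\mathbb E\,e^{\sigma S_1}$ for the flow equals, respectively,
$$\sigma Q_C-G_C(\sigma a_C),\quad B_C(\sigma a_C)-\sigma Q_D,\quad\theta[\sigma Q_D-G_D(\sigma a_D)],\quad\theta[B_D(\sigma a_D)-\sigma Q_C].$$
These functions of $\sigma$ are strictly convex and vanish at $0$. By (8), they are nonpositive at $1$. They are therefore negative on $(0,1)$, and $\mathbb ES_1<0$ at every corner.

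By submultiplicativity, the limit
$$\mathcal L(\sigma)=\lim_{m\to\infty}\frac1m\ln\sup_{Z\in\partial[0,1]^2}\mathbb E_Ze^{\sigma S_m}$$
exists. It is convex by Hölder's inequality, and negative for small $\sigma>0$ by Lemma 2.

We claim that $\mathcal L(\sigma)\le0$ for every $\sigma\in(0,1)$. Fix an edge, and choose a compact subset $J$ of its interior outside which $\mathbb E_Ze^{\sigma S_1}\le1$. Observe the path at the ends of spells. Paths that avoid $J$ contribute at most one to $\mathbb E_Ze^{\sigma S_m}$. Split the other paths at their first and last visits to $J$.

- The initial piece contributes a factor of at most one.
- The final piece contributes at most $C$. Only its first spell starts in $J$, and $S_1$ is bounded above.
- On $x=0$ or $x=1$, the middle piece has bounded length. On $n=0$, its weight is at most $Ce^{-\sigma Q_CY}$, and Lemma 3(c) applies because $\sigma Q_C<\rho_C$. The edge $n=1$ is symmetric.

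Summing over the two visit times gives $\mathbb E_Ze^{\sigma S_m}\le C(m+1)^2$, which proves the claim. Convexity now yields $\mathcal L<0$ on all of $(0,1)$.

### 2. The finite population

Fix $0<p<\gamma$. Choose $\sigma<1$ so close to one that $B_C(p)<\sigma Q_D$ and $B_D(p)<\sigma Q_C$. Define
$$V=e^{\sigma\mathcal W},\qquad V_C=e^{-pl_1-\sigma Q_Dl_4/\varepsilon},\qquad V_D=e^{-pl_2-\sigma Q_Cl_3/\varepsilon}.$$
At the ends of the edge $x=0$, the mean factor by which $V_C$ changes in one spell is $e^{-\tau G_C(p)}$ or $e^{\tau[B_C(p)-\sigma Q_D]}$. Both are less than one. The flow on this edge spends a bounded time away from its ends, so the mean factor over $m$ spells tends to zero uniformly on the edge. The same holds for $V_D$ on $x=1$.

Choose $m$ so that these two mean factors, and that of $V$ on the whole boundary, are below $1/2$. Let $\mathcal P$ be the transition operator of the chain over $m$ spells. For some $K$ and all states with $\nu\ge K$,
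$$\mathcal PV\le\tfrac12V+C,\qquad \mathcal PV_X\le V_X+CV.$$
Near the relevant edges, this follows by transfer. Elsewhere it follows from Lemma 1(b), since $V$ is bounded away from the boundary and $V_X/V$ is bounded away from the edge where $X$ is absent. Consequently $U=V_C+V_D+4CV$ satisfies $\mathcal PU\le U+4C^2$.

Sample the chain every $m$ spells and stop when $\nu<K$. At that time $U\ge cN^p$, while initially $U$ is bounded. Optional stopping gives
$$\mathbb P(T_N\le t)\le C(1+t)N^{-p}.$$
For the second part of Theorem 1, stop also when $n\le C'N^{-\lambda}$. A constant $C'$ suffices to detect crossings between sampling times, because $\ln n$ has bounded increments. At such a state $U\ge cN^{\sigma\lambda Q_C/\varepsilon}$, so the same estimate holds with exponent $\min\{p,\sigma\lambda Q_C/\varepsilon\}$. Letting $p\uparrow\gamma$ and $\sigma\uparrow1$ proves all the lower bounds in Theorem 1.

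## Appendix C: Upper bound on the lifetime

We derive closed inequalities for the costs of reaching four regions. Fixed-point descriptions of decay rates are also known for reflected random walks in a quadrant [15], although we use no result from that theory.

Define the *price* of a family of sets $\mathcal A(L)$ as the least $b\ge0$ with the following property. For all $\lambda,\eta>0$ and all large $N$, from every state, the chain is absorbed or reaches $\mathcal A(\lambda\ln N)$ within $N^\eta$ spells with probability at least $N^{-b\lambda-\eta}$. Let $\mu_C,\mu_D,d_C,d_D$ be the respective prices of
$$\{y\le-L\},\quad\{y\ge L\},\quad\{u\le-L,\ y\le0\},\quad\{u\ge L,\ y\ge0\}.$$

If $1\le\nu<K$ and $|\xi|\le1$, both jump probabilities in (3) lie between $c/N$ and $CK/N$. Absorption within one spell then has probability at least $c_K>0$. In every construction below we may therefore assume $\nu\ge K$ at the start of each stage, at the cost of one constant factor. The word "reaches" always allows absorption instead.

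### 1. Moves of negligible cost

**Lemma 5.** *For each $\eta>0$ there is $R_0$ such that, for each $R>0$, there is $C$ with the following property. From any state with $y_0\ge R_0$ or $u_0\le0$, the chain reaches each of the sets*
$$\text{(a) }\{u\le-R,\ y\ge y_0-C\},\qquad\text{(b) }\{u\le\min(u_0,-R),\ y\le-R\}$$
*within $C\ln N$ spells with probability at least $N^{-\eta}$. From an arbitrary state, it reaches $\{u\le-R,\ y\le-R\}$ within $C\ln N$ spells with probability at least $N^{-2\eta}$.*

*Proof.* By (2), $\mathbb E\,\Delta u<0$ at both ends of the edge $n=1$. On that edge, Lemma 2 gives $\mathbb E\,\Delta u\le-cm$ over $m$ spells, and (A1) gives $\mathbb E(\Delta u)^2\le Cm^2$. By the Cauchy–Schwarz inequality, $\mathbb P(\Delta u<-cm/2)\ge2\pi_0$, with $\pi_0>0$ independent of large $m$. Fix $m$ such that $\pi_0^{5/(cm)}\ge e^{-\eta/2}$.

By transfer, there are constants $R_0$ and $M$ for which two kinds of stage are available.

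- If $y\ge R_0$, a *long stage* of $m$ spells lowers $u$ by more than $cm/2$, with probability greater than $\pi_0$.
- If $y<R_0$, a *short stage* of one spell lowers $u$ by more than $\tau/4$, with probability bounded below. This comes from a push.

In both events we can also require $|\Delta u|<M$ throughout the stage.

Suppose that successive stages all succeed. There is a bounded interval $I$ containing $0$ and $-R$ such that a stage starting with $u$ above $I$ raises $y$, while a stage starting below $I$ lowers $y$ by at least $\tau/2$. Only boundedly many stages start in $I$. Hence (a) is reached by the time $u$ is below $I$.

By the hypothesis on the initial state, every stage starting above $I$ is long. Below $I$, once $y<R_0$, boundedly many short stages reach (b). Thus the number of short stages is bounded. Since $|u|\le\ln(N+1)$, there are at most $5\ln N/(cm)$ long stages. The total probability is at least a constant times $N^{-\eta/2}$.

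Finally, if $u_0>0$, first apply the mirror version of (b) to reach $y\ge R_0$. ∎

### 2. Unfavorable runs

We use the following form of Cramér's theorem [16]. Let $X_i$ be independent, identically distributed, nondegenerate and bounded below, and let $\Lambda(p)=\ln\mathbb E\,e^{-pX_1}$. For $p>0$,
$$\frac1m\ln\mathbb P\Big(\sum_{i\le m}X_i<-m\Lambda'(p)\Big)\to\Lambda(p)-p\Lambda'(p).$$

On the edge $x=0$, the flow has $\Delta y=-m\tau$. It also has $\Delta u\le\tau\sum_i[w_{00}(\xi_i)-1]$, because $w$ decreases with $n$. At the corner $(0,1)$, it has $\Delta u=\tau\sum_i[w_{01}(\xi_i)-1]$.

Given $p,\delta>0$, Cramér's theorem and transfer therefore provide $m$, $R$ and $K$ for which the following runs of $m$ spells are available.

- **Run G.** From $u\le-R$, we have $\Delta u<m\tau G_C'(p)$ with probability at least $\exp\{-m\tau[G_C(p)-pG_C'(p)+\delta]\}$.
- **Run B.** From $u\le-R$ and $y\ge R$, we have $\Delta u<-m\tau B_C'(p)$ with probability at least $\exp\{-m\tau[pB_C'(p)-B_C(p)+\delta]\}$.

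Both events also include the condition $|\Delta y+m\tau|<\delta m\tau$.

### 3. Closing the cycle

We prove the following inequalities, whose mirror versions hold as well:
$$\mu_C\le\rho_C,\qquad B_C(d_C)\le\mu_D,\qquad \mu_C\le\bar G_C(d_C). \tag{C1}$$
Below, $L=\lambda\ln N$, the number $\delta>0$ is arbitrarily small, and moves are joined by the strong Markov property.

*First inequality.* Choose $m$ and $L_0$ for which the event in (7) has probability greater than $e^{-(\rho_C+\delta)L_0}$. By monotonicity, this holds from all of $[0,\frac12]\times\{0\}$. By transfer, it holds for the chain, with $\Delta y$ in place of $Y_m$, whenever $x\le1/2$ and $y\le-R$, for some $R$. Reach this region by Lemma 5 and repeat the event $\lceil L/L_0\rceil$ times. This gives $\mu_C\le\rho_C+\delta$.

*Second inequality.* Take $p>0$ with $B_C(p)\ge\mu_D$, and put $v=B_C'(p)$. First reach $y\ge(1+2\delta)L/v$, and then apply Lemma 5(a). Perform $\lceil L/(vm\tau)\rceil$ runs B. For large $N$, the coordinate $y$ stays above $R$, and at the end $u\le-L$. Lemma 5(b) then gives $y\le0$ with $u\le-L$ still true. Hence
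$$d_C\le\frac{\mu_D+pv-B_C(p)}{v}+O(\delta)\le p+O(\delta).$$
Let $\delta\downarrow0$ and then $p\downarrow B_C^{-1}(\mu_D)$.

*Third inequality.* Let $p^\dagger$ maximize $G_C$. Take $0<p<p^\dagger$ and put $v=G_C'(p)>0$. Reach $\{u\le-vL/(1-2\delta),\ y\le0\}$, and perform $\lceil L/((1-\delta)m\tau)\rceil$ runs G. For large $N$, every run starts with $u\le-R$, and at the end $y\le-L$. Letting $\delta\downarrow0$ gives
$$\mu_C\le G_C(p)+(d_C-p)G_C'(p).$$
Now let $p\to\min\{d_C,p^\dagger\}$. This completes the proof of (C1).

Together with their mirror versions, these inequalities give $d_C\le\Psi(d_C)$. Lemma 4 then yields
$$d_C\le p_C,\qquad d_D\le p_D,\qquad \mu_C\le Q_C.$$

There is one more route to extinction. Reach $u\le-R$ by Lemma 5, and repeat run G with $p=\hat p_C$. Since $G_C(\hat p_C)=0$ and $G_C'(\hat p_C)<0$, the price of $\{u\le-L\}$ is at most $\hat p_C$. The mirror route has price at most $\hat p_D$.

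Reaching $|u|\ge\ln N$ means absorption. From every state, absorption within $N^\eta$ spells therefore has probability at least $N^{-\gamma-\eta}$. Repeated attempts give
$$\mathbb E\,T_N\le CN^{\gamma+2\eta}.$$
Since $y\le-(\lambda/\varepsilon)\ln N$ implies $n\le N^{-\lambda}$, the bound $\mu_C\le Q_C$ gives the corresponding estimate for the second stopping time. Markov's inequality and Appendix B complete the proof of Theorem 1. ∎

## Appendix D: Ceiling on the exponent

We prove Theorem 2. Let $W=e^{-skz_0\xi}$ and $h(t)=-\ln\mathbb E\,e^{-tW}$. The function $h$ is concave. Moreover, $e^{-v}+e^{-1/v}$ is strictly increasing for $v>1$, because $v-1/v>2\ln v$. Since $W$ and $1/W$ have the same law, it follows that $h(1)<1$.

Put $a=e^{s\beta_0}>1$ and $b=e^{s\beta_1}<1$. Concavity gives
$$(1-b)h(a)+(a-1)h(b)\le(a-b)h(1)<a-b.$$
Since $\tau G_C(1/\tau)=h(a)-1$ and $\tau B_C(1/\tau)=1-h(b)$, this is equivalent to
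$$\frac{G_C(1/\tau)}{B_C(1/\tau)}<\frac{e^{s\beta_0}-1}{1-e^{s\beta_1}}. \tag{D1}$$

Next let $\langle\cdot\rangle$ denote expectation under the normalized weight $e^{-w_{00}}$. Then $G_C'(1/\tau)=\langle w_{00}\rangle-1$. Gaussian integration by parts gives
$$\langle\ln w_{00}\rangle=s\big(\beta_0-\kappa z_0^2\langle w_{00}\rangle\big).$$
If $\langle w_{00}\rangle<1$, the left side is negative by Jensen's inequality, while the right side is positive by (10). Hence $G_C'(1/\tau)\ge0$, and $\bar G_C(1/\tau)=G_C(1/\tau)>0$.

Each ratio $\bar G_X/B_X$ is decreasing. If both $p_C$ and $p_D$ were at least $1/\tau$, then (8), (D1) and its mirror version would give
$$1\le\frac{\bar G_C(p_C)\bar G_D(p_D)}{B_C(p_C)B_D(p_D)}\le\frac{G_C(1/\tau)G_D(1/\tau)}{B_C(1/\tau)B_D(1/\tau)}<\frac1{\Gamma_0}\le1.$$
This contradiction proves $\gamma<1/\tau$.

For sharpness, take $\theta=1$, $\kappa=1/8$ and $(\alpha_0,\beta_0,\alpha_1,\beta_1)=(1,1,-1,-1-\delta)$. For small $\delta>0$, condition (2) and the last two inequalities in (10) hold. Also $\Gamma_0\to1+\delta$ as $s\to0$. Since $\kappa_h=O(\delta)$ and $|\Phi-\bar\Phi|\le C\delta x(1-x)$, Theorem 3 applies through (14). The limit in (13) tends to $1/\tau$ as $\delta\to0$. ∎

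## Appendix E: Weak-selection limit

We prove Theorem 3. Equation (6) gives $\Gamma\to\Phi_1(1-\Phi_0)/[\Phi_0(1-\Phi_1)]$, which settles the case $\kappa<\kappa_h$. Assume now that $\phi>0$, and put $\omega=2/(\kappa\tau)$.

### 1. Corner functions

Taylor expansion of (5) gives, locally uniformly in $P\ge0$,
$$\begin{aligned}
\frac{G_C(\omega P/z_0)}{s\omega}&\to P(\Phi_0-P), & \frac{B_C(\omega P/z_0)}{s\omega}&\to P(1-\Phi_0+P),\\
\frac{\theta G_D(\omega P/z_1)}{s\omega}&\to P(1-\Phi_1-P), & \frac{\theta B_D(\omega P/z_1)}{s\omega}&\to P(\Phi_1+P).
\end{aligned}$$
Consider (8) for these limiting functions, with the $\rho_X$ deleted. Its positive solution is
$$P_C=\phi x^*,\qquad P_D=\theta\phi x^*.$$
Indeed, $\Phi_0-P_C=\Phi_1+P_D=\hat n$. The hypothesis $\Phi_0<2\hat n<1+\Phi_1$ places both points on the strictly increasing branches of the limiting $G_X$.

It remains to show that the $\rho_X$ do not interfere, namely that
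$$\liminf_{s\to0}\frac{\rho_C}{s}\ge\omega\phi x^*\hat n,\qquad \liminf_{s\to0}\frac{\rho_D}{s}\ge\omega\phi x^*(1-\hat n). \tag{E1}$$

### 2. Stalled recoveries

On the edge $n=0$, define
$$\chi(x)=\int_{1/2}^x\frac{dv}{v(1-v)z(v)},$$
so that $\dot\chi=\psi/z$. We have $\ln w=sA-\sqrt{s\kappa}\,z\xi$. For $|\xi|\le s^{-1/10}$, both $\ln w$ and the change of $x$ in one spell are $O(s^{2/5})$. The expansion $\psi=\ln w+(\frac12-x)(\ln w)^2+O(|\ln w|^3)$ then gives, uniformly in $x$,
$$\Delta\chi=-\tau\sqrt{s\kappa}\,\xi+\tau s\Big[\frac Az+\kappa\xi^2(\tfrac12-x)z\Big]+O(s^{6/5}),\qquad Y_1=\tau H(x)+O(s^{2/5}).$$

Fix $\sigma\in(0,1)$, and put $f=e^{-\sigma\omega g_0\chi}$ and $q=\sigma s\omega\phi x^*\hat n$. Since $\phi x^*H=\hat n-\bar\Phi$,
$$\mathbb E_x\big[f(x_1)e^{-qY_1};\,|\xi|\le s^{-1/10}\big]=f(x)\Big\{1+s\tau\sigma\omega\big[\sigma g_0^2-g_0\Phi+\hat n(\bar\Phi-\hat n)\big]+o(s)\Big\}.$$
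The first inequality in (12) is equivalent to $g_0^2-g_0\Phi+\hat n(\bar\Phi-\hat n)\le0$. The square bracket is therefore at most $-(1-\sigma)g_0^2$.

For every $\xi$, Eq. (A1) gives $x_1\ge xe^{-\tau}$, and hence $f(x_1)\le C[1+f(x)]$. The remaining values of $\xi$ thus contribute $o(s)[1+f(x)]$. Also $\mathbb E_xe^{-qY_1}=1-q\tau H(x)+o(s)$. For fixed $\delta>0$ we conclude that, uniformly in $x$,
$$\mathbb E_x\big[(f(x_1)+\delta)e^{-qY_1}\big]-(f(x)+\delta)\le-s\big[cf(x)+c'\delta H(x)\big]+o(s),$$
where $c,c'>0$ do not depend on $\delta$ or $s$.

For $x\le(1+x^*)/2$, the function $f$ is bounded below by a positive constant. For larger $x$, the same is true of $H$. If $\delta$ is small, the last bracket is therefore uniformly positive. Thus $(f(x_m)+\delta)e^{-qY_m}$ is a supermartingale for small $s$, and Lemma 3(a) gives $\rho_C\ge q$. Letting $\sigma\uparrow1$ and using symmetry proves (E1).

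### 3. Convergence of the exponent

Let $\Psi_0$ be the map of Lemma 4 built from the limiting functions without the $\rho_X$. As in that lemma, $\Psi_0(p)/p$ is strictly decreasing. Its positive fixed point is $p^*=\omega P_C/z_0$.

For $p>p^*$, we have $\limsup\Psi(p)\le\Psi_0(p)<p$. For $0<p<p^*$, Eq. (E1) shows that neither $\rho_X$ affects $\Psi(p)$ when $s$ is small, so $\Psi(p)\to\Psi_0(p)>p$. Lemma 4 and symmetry give
$$p_C\to\frac{\omega\phi x^*}{z_0},\qquad p_D\to\frac{\omega\theta\phi x^*}{z_1},\qquad \frac{Q_C}{s}\to\omega\phi x^*\hat n.$$
Both limiting $G_X$ are positive at these points, so $p_X<\hat p_X$ for small $s$. Substituting (11) gives (13). ∎
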